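# Universal Aggregation of Affine Estimators by Synthetic Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregation theory describes how well several predictors can be combined, but its strongest results require the predictors to be independent of the data that determine their weights. We remove this requirement for affine estimators of a Gaussian mean. Our method, Aggregation by Synthetic Validation (`ASV`), computes a substitute for a validation sample from the single available observation. Up to an absolute constant, the substitute obeys the chi-square bounds of an independent replicate, even against smoothers built from the fitted estimators. We obtain a sharp oracle inequality whose remainder is the *observed effective dimension* of the dictionary, however many estimators it contains. We also settle the same-sample version of universal aggregation: one procedure attains the optimal rates of model selection, convex, linear, sparse and $\ell_q$ aggregation simultaneously. No condition is placed on the matrices that define the estimators. For a single quadratic penalty, we give a polynomial-time variant.

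## 1. Introduction

Combining fitted models is a routine way to improve predictions (Breiman, 1996). Its statistical cost is measured by the excess loss over the best combination in a given class, such as the best single model or the best convex or linear combination (Nemirovski, 2000; Tsybakov, 2003). A central result is *universal aggregation*: one procedure pays the optimal cost for all the standard classes at once (Bunea et al., 2007; Rigollet & Tsybakov, 2011).

This theory treats the predictors as fixed, so applying it means withholding data from them. The aggregate then competes with estimators trained on less data. The accuracy lost in this way can far exceed the cost of aggregation itself.

Affine estimators, which include least squares, ridge regression, splines and kernel smoothers, are the main class for which splitting has been avoided. Bellec (2018) obtained the optimal cost of competing with the best single affine estimator, treated convex combinations, and recorded linear combinations as an open problem. Peng (2026) resolved the linear case under a stable rank condition. To our knowledge, no same-sample procedure was known to be universal, or to pay only an effective dimension for a general dictionary.

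We answer both questions by constructing the missing validation sample. The paper makes three contributions.

1. We build a statistic that acts as an independent replicate for any prescribed finite family of penalized dictionaries (Theorem 4.2). It rests on a uniform inequality for a *saturated* version of the degrees of freedom (Theorem 4.1).
2. We prove an oracle inequality with leading constant one and the observed effective dimension as remainder (Theorem 5.1), and deduce universal aggregation (Corollary 5.2). The benchmark weights may depend on both the unknown mean and the realized noise.
3. For a single penalized dictionary, we attain the same order of remainder in polynomial time by deflating Mallows' $C_p$ (Theorem 6.1).

## 2. Preliminaries and Notation

We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $s_i(A)$ for singular values. For a vector $\theta$, $|\theta|_0$ is the number of nonzero entries and $|\theta|_q=(\sum_j|\theta_j|^q)^{1/q}$. The letter $C$ denotes absolute constants.

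### 2.1 Aggregation with an Independent Sample

Let the columns of $X\in\mathbb R^{n\times M}$ be estimates of $f\in\mathbb R^n$, and let $\Omega\succeq0$ be an $M\times M$ penalty matrix. With $H^+$ denoting the pseudo-inverse, define

$$
H:=X^\top X+\Omega,\qquad \|\theta\|_H^2:=\theta^\top H\theta,\qquad S:=XH^+X^\top,\qquad d:=\operatorname{tr}S. \tag{1}
$$

The number $d$ is the *effective dimension* (Zhang, 2005). It is at most $\operatorname{rank}X$, with equality when $\Omega=0$. For $v\in\mathbb R^n$ and $a>0$,

$$
\sup_\theta\big\{\langle v,X\theta\rangle-a\|\theta\|_H^2\big\}=\frac{v^\top Sv}{4a}. \tag{2}
$$

When $v$ is noise, the left side is the offset process that controls least squares (Liang et al., 2015). Suppose that $y'\sim\mathcal N(f,\sigma^2I_n)$ is independent of $X$. By Laurent & Massart (2000), with probability at least $1-e^{-x}$,

$$
(y'-f)^\top S\,(y'-f)\le\sigma^2(2d+3x). \tag{3}
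$$

This is the property of a validation sample that we will reproduce.

### 2.2 The Same-Sample Setting

**Assumption 2.1 (Sampling).** We observe only $y=f+\sigma\xi$, where $f\in\mathbb R^n$ is arbitrary, $\sigma>0$ is known and $\xi\sim\mathcal N(0,I_n)$.

**Definition 2.2 (Model).** A *model* is a pair $(X,\Omega)$. The matrix $X=X(y)$ has columns $A_jy+b_j$, $j\in[M]$, where $A_j\in\mathbb R^{n\times n}$, $b_j\in\mathbb R^n$ and $\Omega\succeq0$ are deterministic and known. We write $A_\theta:=\sum_j\theta_jA_j$ and $b_\theta:=\sum_j\theta_jb_j$, so that $X\theta=A_\theta y+b_\theta$.

The quantities in (1) are now random, but they are observed. The following example shows why $d$ is more informative than $M$ or the rank.

**Example 2.3 (Covariate-dependent stacking).** Let $g_1,\dots,g_J$ be affine estimators, and let coordinate $i$ carry a covariate $x_i$. As in Sill et al. (2009), we estimate $f_i$ by $\sum_jw_j(x_i)g_{ji}$. Take the functions $w_j$ in a reproducing kernel Hilbert space $\mathcal H$ with Gram matrix $K$, and use the penalty $\lambda\sum_j\|w_j\|_{\mathcal H}^2$. This is the model

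$$
X=\big[\operatorname{diag}(g_1)K^{1/2},\dots,\operatorname{diag}(g_J)K^{1/2}\big],\qquad\Omega=\lambda I.
$$

Here $M=nJ$ and typically $\operatorname{rank}X=n$. A remainder proportional to either number is no better than the risk of $y$ itself.

## 3. Guiding Principles & Prior Work

Table 1 places our results among earlier sharp oracle inequalities. We then describe the ideas on which we build.

*Table 1. Sharp oracle inequalities for aggregation.*

| Reference | Same sample | Benchmark | Condition on the $A_j$ |
|---|---|---|---|
| Rigollet & Tsybakov (2011) | no | universal | $A_j=0$ |
| Leung & Barron (2006) | yes | best single estimator | orthogonal projections |
| Bellec (2018) | yes | best single estimator; convex | bounded operator norms |
| Peng (2026, Section 4) | yes | linear | minimum stable rank over their span |
| This paper | yes | universal; quadratically penalized | none |

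**Unbiased risk estimation.** For fixed $\theta$, the mean of $\langle y-f,X\theta\rangle$ is $\sigma^2\operatorname{tr}A_\theta$. This leads to the criterion $C_p(\theta)=\|y-X\theta\|^2+2\sigma^2\operatorname{tr}A_\theta$ (Mallows, 1973; Stein, 1981), which underlies the methods of Leung & Barron (2006), Dalalyan & Salmon (2012), Bellec (2018) and Bellec & Yang (2020).

With unrestricted weights, $C_p$ can fail completely. Take $\sigma=1$ and the two estimators $(y_1,0)^\top$ and $(1,\eta)^\top$. They span $\mathbb R^2$, so the best combination has zero loss. The $C_p$ minimizer satisfies $X^\top(y-\hat f)=(1,0)^\top$, which gives $\hat f_2=y_2+1/(\eta y_1)$. Its loss diverges almost surely as $\eta\to0$.

**Selection among supports.** For a fixed dictionary, least squares on each support is an affine estimator. Universal aggregation follows by aggregating these estimators (Rigollet & Tsybakov, 2011; Dai et al., 2014). When $X$ depends on $y$, the fit on each support is nonlinear in $y$, and this reduction is unavailable. We instead correct the response once, for all supports together. We then apply $Q$-aggregation (Dai et al., 2012).

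**Gaussian mixtures over the weights.** Integrating an exponential moment over Gaussian weights is a standard route to uniform bounds, through self-normalized martingales (Abbasi-Yadkori et al., 2011) or PAC-Bayesian smoothing (Audibert & Catoni, 2011). The martingale argument pays $\log\det(I+\Omega^{-1}X^\top X)$, which diverges as $\Omega\to0$. For general adapted regressors in dimension above one, no nontrivial scale-invariant bound exists (Chen et al., 2026). We use the affine dependence on the noise to replace the determinant by a polynomial of degree $O(d+1)$. Hypercontractivity then charges only for that degree.

## 4. Aggregation by Synthetic Validation

`ASV` first estimates the correlation between the noise and the fitted values *within* each model. It then reconciles these estimates *across* models in one corrected response. We describe all constructions for $\sigma=1$. In general they are applied to $y/\sigma$, $X/\sigma$ and $\Omega/\sigma^2$, which leaves $A_j$, $S$ and $d$ unchanged, and the output is rescaled.

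### 4.1 The Within-Model Debiasing Stage

The failure of $C_p$ above comes from a combination $A_\theta$ with one very large singular value. We limit the influence of such directions through the *saturated trace* and the *soft rank*,

$$
t(A):=\operatorname{tr}\big(A(I+A^\top A)^{-1}\big),\qquad\rho(A):=\sum_i\min\{1,s_i(A)^2\}.
$$

**Theorem 4.1.** *Let $\sigma=1$. For every model and every $f$, there is a random variable $Z$ with $\mathbb Ee^Z\le1$ such that almost surely, for all $\theta\in\mathbb R^M$,*

$$
\big|\langle\xi,X\theta\rangle-t(A_\theta)\big|+\rho(A_\theta)\le108\,\|\theta\|_H^2+432\,(6d+4+Z). \tag{4}
$$

The proof is in Appendix C.1. The right side involves the realized matrix $X^\top X$, which may be arbitrarily smaller than its expectation in some directions.

### 4.2 The Across-Model Aggregation Stage

Consider finitely many models $(X_m,\Omega_m)$, with deterministic weights $\pi_m>0$ satisfying $\sum_m\pi_m\le1$. Define the observed complexity

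$$
c_m:=d_m+\log(1/\pi_m).
$$

The map $\theta\mapsto t(A_{m,\theta})$ is known but nonlinear. By Theorem 4.1, the unknown vector $\xi$ approximately represents this map in every model at once. We look for a known vector with the same property. Let

$$
\mathcal J(v):=\max_m\sup_\theta\Big\{\big|\langle v,X_m\theta\rangle-t(A_{m,\theta})\big|-109\|\theta\|_{H_m}^2-432\big(6d_m+4+\log\tfrac1{\pi_m}\big)\Big\}.
$$

Choose $\hat v$ with $\mathcal J(\hat v)\le\inf_v\mathcal J(v)+1$. The *synthetic validation response* is

$$
\tilde y:=y-\hat v. \tag{5}
$$

**Theorem 4.2.** *Let $C_1=5\cdot10^6$. Under Assumption 2.1, for every $x\ge0$, with probability at least $1-e^{-x}$,*

$$
(\tilde y-f)^\top S_m(\tilde y-f)\le C_1\sigma^2(c_m+1+x)\qquad\text{for all }m.
$$

Up to constants, this is what (3) and a union bound give for an independent replicate. The proof is in Appendix C.2.

To compare two models, we use their *pair model*, with dictionary $[X_m,X_{m'}]$, penalty $\operatorname{diag}(\Omega_m,\Omega_{m'})$ and weight $\pi_m\pi_{m'}$.

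> **Algorithm 1: `ASV`**
>
> 1. Compute $\tilde y$ from (5) for the family of all pair models.
> 2. Set $\operatorname{pen}(m,\theta):=\frac12\theta^\top\Omega_m\theta+2C_1c_m$.
> 3. Over probability vectors $(w_m)$ and vectors $(\theta_m)$, minimize
> $$\frac12\Big\|\tilde y-\sum_mw_mX_m\theta_m\Big\|^2+\sum_mw_m\Big\{\frac12\|\tilde y-X_m\theta_m\|^2+\operatorname{pen}(m,\theta_m)\Big\}.$$
> 4. Return $\hat f:=\sum_m\hat w_mX_m\hat\theta_m$.

## 5. Universal Optimality

Our main result shows that `ASV` matches the best penalized combination in the best model.

**Theorem 5.1.** *Under Assumption 2.1, for every $x\ge0$, with probability at least $1-e^{-x}$,*

$$
\|\hat f-f\|^2\le\min_{m,\theta}\Big\{\|X_m\theta-f\|^2+\theta^\top\Omega_m\theta+4C_1\sigma^2\Big(d_m+\log\frac1{\pi_m}\Big)\Big\}+2C_1\sigma^2(1+x).
$$

The bound involves neither $n$ nor the sizes of the dictionaries. Integrating over $x$ gives the corresponding inequality in expectation, with the minimum inside the expectation.

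In Example 2.3, suppose that the $i$-th eigenvalue of $K$ is at most $ni^{-2\beta}$, where $\beta>1/2$. Whenever all $|g_{ji}|\le b$, Lemma A.2 gives $d\le C_\beta J(nb^2/\lambda)^{1/(2\beta)}$. Take $\lambda=n^{1/(2\beta+1)}$, and keep $J$, $b$, $\sigma$, $x$ and the norms $\|w_j\|_{\mathcal H}$ bounded. The excess loss per coordinate is then $O(n^{-2\beta/(2\beta+1)})$. This is the usual nonparametric rate, although the base estimators and their weight functions are fitted on the same data.

We next specialize Theorem 5.1 to the supports of one dictionary.

**Corollary 5.2 (Universal aggregation).** *Let the columns of $X$ be any $M$ affine estimators. Let $R:=\operatorname{rank}X$, let $B$ be the largest Euclidean norm of a column, and put $a_q:=B|\theta|_q/\sigma$. Define*

$$
\varphi(\theta):=\min\Big\{R,\ \ |\theta|_0\log\frac{eM}{|\theta|_0},\ \ \inf_{0<q\le1}a_q^q\,\log^{1-q/2}\Big(e+\frac M{a_q^q}\Big)\Big\},
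$$

*with $\varphi(\theta)=0$ if $\theta=0$ or $B=0$. There is a data-driven linear combination $\hat f$ of the estimators such that, for every $f$ and $x\ge0$, with probability at least $1-e^{-x}$,*

$$
\|\hat f-f\|^2\le\inf_{\theta\in\mathbb R^M}\big\{\|X\theta-f\|^2+C\sigma^2\varphi(\theta)\big\}+C\sigma^2(1+x).
$$

Both results are proved in Appendices C.3 and C.4. Restricting $\theta$ gives Table 2.

*Table 2. Remainders attained simultaneously, in units of $\sigma^2$. Each entry may be replaced by its minimum with $R$. An intersection of classes gets the smaller entry.*

| Benchmark | Remainder |
|---|---|
| best single estimator | $\log(eM)$ |
| convex combinations | $(B/\sigma)\sqrt{\log(e+M\sigma/B)}$ |
| linear combinations | $R$ |
| $s$-sparse combinations | $s\log(eM/s)$ |
| unit $\ell_q$ ball, $0<q\le1$ | $(B/\sigma)^q\log^{1-q/2}\big(e+M(\sigma/B)^q\big)$ |

These are the optimal rates for deterministic dictionaries (Rigollet & Tsybakov, 2011; for $q<1$, see Donoho & Johnstone, 1994, Wang et al., 2014, and Dai et al., 2014). Constant estimators are affine, so the known lower bounds apply here in their stated parameter ranges. Reusing the sample therefore costs at most a constant factor in each of these problems.

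**Remark 5.3 (Correlated noise).** Theorems 4.2 and 5.1 and Corollary 5.2 extend to noise $\mathcal N(0,\sigma^2\Sigma)$ with known $0\prec\Sigma\preceq I$. Apply (5) to the observation $\Sigma^{-1/2}y$ and the models $(\Sigma^{1/2}X_m,\Omega_m)$, and multiply the result by $\Sigma^{1/2}$. The transformed models have no larger $H_m$ and, by Lemma A.2, no larger $d_m$. Identity (2) then gives the conclusion of Theorem 4.2, which is the only probabilistic input to the other two results.

## 6. A Polynomial-Time Variant for a Single Model

Algorithm 1 involves a nonconcave supremum, and Corollary 5.2 uses exponentially many models. For a single model there is an efficient alternative, which counts degrees of freedom only outside a small data-dependent subspace. Given an orthogonal projection $P$ and a nonempty closed convex set $\Theta\subseteq\mathbb R^M$, define the *deflated $C_p$* estimator

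$$
\hat\theta:=\arg\min_{\theta\in\Theta}\big\{\|y-X\theta\|^2+\theta^\top\Omega\theta+2\sigma^2\operatorname{tr}(PA_\theta)\big\}. \tag{6}
$$

**Theorem 6.1.** *Suppose that $H\succ0$ almost surely, and let $\kappa:=\sigma^2\max_{\theta\ne0}\|A_\theta\|_F^2/\|\theta\|_H^2$. Algorithm 2 in Appendix B returns a projection $P$ after at most $1+6n\log(1+\kappa)$ iterations. For this $P$ and every $x\ge0$, with probability at least $1-e^{-x}$,*

$$
\|X\hat\theta-f\|^2+\hat\theta^\top\Omega\hat\theta\le\min_{\theta\in\Theta}\big\{\|X\theta-f\|^2+\theta^\top\Omega\theta\big\}+C\sigma^2(d+1+x).
$$

Each iteration uses polynomially many arithmetic operations, together with eigenvalue and univariate root computations of size $O(n+M)$, which we treat as exact. For $\Theta=\mathbb R^M$, problem (6) is a linear system.

## 7. Conclusion

For affine estimators of a Gaussian mean, one observation can serve both to fit the estimators and to validate their combinations. This gives universal aggregation, and remainders governed by the effective dimension, for every dictionary. Our proof needs Gaussian noise with known covariance. Its constants are far too large to guide practice. A natural next question is whether the localized Gaussian width of an arbitrary convex set of weights can play the role that $d$ plays here.

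---

## Appendix: Contents

- A. The Saturated Trace and the Effective Dimension
- B. Details on Deflated $C_p$
- C. Proofs of the Main Results

We take $\sigma=1$ throughout the appendix.

## A. The Saturated Trace and the Effective Dimension

By the Eckart–Young theorem, for real or complex matrices,

$$
\rho(A)=\min_E\big\{\operatorname{rank}(A-E)+\|E\|_F^2\big\}. \tag{7}
$$

**Lemma A.1.** *For real $n\times n$ matrices $A$, $A'$ and $E$:*

1. $|t(A)-\operatorname{tr}E|\le2\operatorname{rank}(A-E)+\frac12\|E\|_F^2$.
2. $\rho(A-A')\le2\{\rho(A)+\rho(A')\}$.
3. $|t(A-A')-t(A)+t(A')|\le4\{\rho(A)+\rho(A')\}$.

*Proof.* The matrix $T(A):=A(I+A^\top A)^{-1}$ has operator norm at most $1/2$. It is the upper right block of the inverse of $\begin{pmatrix}I&-A\\A^\top&I\end{pmatrix}$. Two invertible matrices and their inverses differ by matrices of equal rank. Hence $T(A)-T(E)$ has rank at most $2\operatorname{rank}(A-E)$ and operator norm at most one, so $|t(A)-t(E)|\le2\operatorname{rank}(A-E)$. Bounding a trace by the sum of the singular values also gives

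$$
|\operatorname{tr}E-t(E)|\le\sum_i\frac{s_i(E)^3}{1+s_i(E)^2}\le\frac12\|E\|_F^2.
$$

This proves part 1.

Let $E$ and $E'$ attain (7) for $A$ and $A'$. Using $E-E'$ in (7) proves part 2. By part 1,

$$
|t(A)-\operatorname{tr}E|\le2\rho(A),\qquad|t(A')-\operatorname{tr}E'|\le2\rho(A'),
$$

and $|t(A-A')-\operatorname{tr}(E-E')|\le2\rho(A)+2\rho(A')$. Adding the three bounds proves part 3. $\square$

**Lemma A.2.**

1. *The effective dimension of $(X,\Omega+\eta I)$ increases to that of $(X,\Omega)$ as $\eta\downarrow0$.*
2. *The effective dimension of a pair model is at most $d_m+d_{m'}$.*
3. *Replacing $X$ by $DX$, where $\|D\|_{\rm op}\le1$, does not increase $d$.*

*Proof.* By (2), the quadratic form of $S$ for the penalty $\Omega+\eta I$ increases to that for $\Omega$. This proves part 1, and lets us assume positive definite penalties in the other parts. Then $d=\operatorname{tr}\{K(I+K)^{-1}\}$ with $K=X\Omega^{-1}X^\top$. The pair model has the matrix $K+K'$, and $\operatorname{tr}\{K(I+K+K')^{-1}\}\le\operatorname{tr}\{K(I+K)^{-1}\}$. Adding the same bound for $K'$ proves part 2. Part 3 holds because multiplication by $D$ increases no singular value of $X\Omega^{-1/2}$. $\square$

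## B. Details on Deflated $C_p$

In a linear space of matrices, every member maps the kernel of a member of maximal rank into that member's range (Flanders, 1962). Our algorithm is a quantitative version of this fact, with a log-determinant in place of the rank. For $z\in\mathbb C^M$, write $A_z=\sum_jz_jA_j$ and $\|z\|_H^2=z^*Hz$, and define

$$
F(z):=\log\det(I+A_z^*A_z)-432\|z\|_H^2.
$$

> **Algorithm 2: Deflation.** Start from $z=0$ and repeat the following.
>
> 1. If $432\|z\|_H^2>2\rho(A_z)+2$, replace $z$ by $z/2$ and begin the next iteration.
> 2. Collect the real and imaginary parts of the left and right singular vectors of $A_z$ whose singular values exceed one. Let $P$ project onto their orthogonal complement in $\mathbb R^n$.
> 3. If $\|PA_\theta P\|_F^2\le3456\|\theta\|_H^2$ for all $\theta\in\mathbb R^M$, return $P$.
> 4. Otherwise, take a violating $\theta$, scaled so that $\|PA_\theta P\|_F=2$. Replace $z$ by $z+w\theta$, where $w$ maximizes $F(z+w\theta)$ over the complex unit circle.

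Line 3 is a generalized eigenvalue problem. In line 4, the determinant is a positive trigonometric polynomial of degree at most $n$ in $\arg w$. The critical points are therefore roots of a trigonometric polynomial of degree at most $n+1$.

*Proof of Theorem 6.1.*

**Step 1: Each update increases $F$.** We have $\log\frac{1+s^2}{1+s^2/4}\le\frac32\min\{1,s^2\}$. An update in line 1 thus increases $F$ by at least $\frac34(2\rho(A_z)+2)-\frac32\rho(A_z)=\frac32$.

For line 4, put $A=A_z$ and $D=A_\theta$. Let $p(w)$ be the vector of maximal minors of the $2n\times n$ matrix obtained by stacking $I$ on $A+wD$. Let $q(w):=p(w)\exp(-432\,w\,z^*H\theta)$, which is entire. By the Cauchy–Binet formula,

$$
F(z+w\theta)=\log\|q(w)\|^2-432\|z\|_H^2-432|w|^2\|\theta\|_H^2.
$$

We compute $\partial_w\partial_{\bar w}\log\|q(w)\|^2$ at zero in two ways, directly and through the log-determinant:

$$
\frac{\|q'(0)\|^2}{\|q(0)\|^2}-\frac{|\langle q(0),q'(0)\rangle|^2}{\|q(0)\|^4}
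=\big\|(I+AA^*)^{-1/2}D(I+A^*A)^{-1/2}\big\|_F^2.
$$

By the choice of $P$, both $P(I+AA^*)^{1/2}$ and $(I+A^*A)^{1/2}P$ have operator norm at most $\sqrt2$. The right side is therefore at least $\|PDP\|_F^2/4=1$.

By Parseval's identity, the average of $\|q\|^2$ over the unit circle is at least $\|q(0)\|^2+\|q'(0)\|^2\ge2\|q(0)\|^2$. Since $432\|\theta\|_H^2<1/2$, the update increases $F$ by at least $\log2-\frac12>\frac16$.

**Step 2: Counting iterations.** We have $F(0)=0$. By concavity of the logarithm,

$$
F(z)\le n\log\big(1+\kappa\|z\|_H^2/n\big)-432\|z\|_H^2\le n\log(1+\kappa).
$$

There are thus at most $6n\log(1+\kappa)$ updates.

**Step 3: The removed subspace is small.** Let $\Xi:=432(6d+4+Z)$, with $Z$ from Theorem 4.1. By (7), (4) and the failure of the test in line 1, the final $z$ satisfies

$$
\rho(A_z)\le\rho(A_{\operatorname{Re}z})+\rho(A_{\operatorname{Im}z})\le108\|z\|_H^2+2\Xi\le\tfrac12\rho(A_z)+\tfrac12+2\Xi.
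$$

Hence $r:=\operatorname{rank}(I-P)\le4\rho(A_z)\le4+16\Xi$.

**Step 4: The oracle inequality.** The matrix $A_\theta-PA_\theta P$ has rank at most $2r$. Lemma A.1 and line 3 give $|t(A_\theta)-\operatorname{tr}(PA_\theta)|\le4r+1728\|\theta\|_H^2$. By (4), the linear functional $e(\theta):=\langle\xi,X\theta\rangle-\operatorname{tr}(PA_\theta)$ satisfies

$$
e(\theta)\le\alpha\|\theta\|_H^2+\beta\quad\text{for all }\theta,\qquad\alpha:=1836,\quad\beta:=65\Xi+16.
$$

Applying this at $\theta/(2\alpha)$ yields $2e(\theta)-\|\theta\|_H^2\le4\alpha\beta$.

Let $L(\theta):=\|X\theta-f\|^2+\theta^\top\Omega\theta$. Up to an additive constant, the criterion in (6) is $L-2e$, a quadratic with Hessian $2H$. For every $\theta\in\Theta$, optimality of $\hat\theta$ gives

$$
L(\hat\theta)-L(\theta)\le2e(\hat\theta-\theta)-\|\hat\theta-\theta\|_H^2\le4\alpha\beta.
$$

Markov's inequality gives $\mathbb P(Z>x)\le e^{-x}$, which finishes the proof. $\square$

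## C. Proofs of the Main Results

### C.1 Proof of Theorem 4.1

We use two standard facts, writing $\nu(g)$ for $\int g\,d\nu$.

- *Hypercontractivity* (Janson, 1997, Chapter 5). A polynomial $p$ of degree at most $k$ satisfies $\|p\|_{L^4(\gamma)}\le3^{k/2}\|p\|_{L^2(\gamma)}$ under every Gaussian law $\gamma$.
- *The Donsker–Varadhan inequality.* For probability measures $\nu,\nu'$ and measurable $g\ge0$, we have $\nu'(g)\le\log\nu(e^g)+\mathrm{KL}(\nu'\|\nu)$.

Let $\Lambda(\theta)$ denote the left side of (4). Lemma A.1 gives

$$
\Lambda(\theta-\theta')\le6\{\Lambda(\theta)+\Lambda(\theta')\}. \tag{8}
$$

We first bound an exponential moment of $\Lambda$ at random weights, and then use (8) to reach all weights.

**Step 1: Reduce to $\Omega=I$.** If $\Omega\succ0$, replace $X$ by $X\Omega^{-1/2}$, whose columns are again affine. If $\Omega$ is singular, apply the result to $\Omega+I/i$ for $i\ge1$, obtaining variables $Z_i$. The corresponding effective dimensions are at most $d$. Thus (4) holds with $Z:=\liminf_iZ_i$, and $\mathbb Ee^Z\le1$ by Fatou's lemma. From now on, $\Omega=I$.

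**Step 2: A joint measure for weights and noise.** Put $u_\theta:=A_\theta f+b_\theta$. For $s\in\mathbb R$, define the matrix $X_s$ by

$$
X_s\theta:=A_\theta\xi+su_\theta,
$$

so that $X_1=X$. Its entries are linear in $(\xi,s)$.

Fix an integer $k\ge1$. Let $p(\xi,s)$ be the vector of all minors of $X_s$ of order at most $k$, including the empty minor $1$, and let $h:=\|p\|$. Each entry of $p$ is a polynomial of degree at most $k$ in $(\xi,s)$. By Cauchy–Binet, $h^2=\sum_{j\le k}e_j$, where $e_j$ is the $j$-th elementary symmetric function of the eigenvalues of $X_s^\top X_s$. Consequently,

$$
h^2\le\det(I+X_s^\top X_s),\qquad h^2\le2^k\det\big(I+\tfrac12X_s^\top X_s\big).
$$

With $\phi$ denoting standard Gaussian densities, define

$$
\mathbb Q_s(d\theta,d\xi):=h(\xi,s)\,e^{-\|X_s\theta\|^2/2}\,\phi(\theta)\phi(\xi)\,d\theta\,d\xi.
$$

Integrating over $\theta$ first shows that every $\mathbb Q_s$ has mass at most one, and that

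$$
\int e^{\|X\theta\|^2/4}\,d\mathbb Q_1\le2^{k/2}. \tag{9}
$$

**Step 3: Condition on the weights.** Fix $\theta$, and abbreviate $A=A_\theta$, $u=u_\theta$ and $\rho=\rho(A)$. Set

$$
W:=(I+A^\top A)^{-1},\qquad\bar\xi:=-WA^\top u,\qquad a:=A\bar\xi+u,\qquad\tau:=\|\bar\xi\|^2+\|a\|^2.
$$

Completing the square gives

$$
\|\xi\|^2+\|A\xi+su\|^2=s^2\tau+(\xi-s\bar\xi)^\top W^{-1}(\xi-s\bar\xi).
$$

Let $z\sim\mathcal N(0,I_n)$. The $\theta$-marginal of $\mathbb Q_s$ therefore has density

$$
\phi(\theta)(\det W)^{1/2}e^{-s^2\tau/2}\,\bar h_\theta(s),\qquad\bar h_\theta(s):=\mathbb E_z\,h(s\bar\xi+W^{1/2}z,\,s). \tag{10}
$$

Under $\mathbb Q_1$, the conditional law of $\xi$ given $\theta$ is $\nu:=h\gamma/\gamma(h)$, where $\gamma:=\mathcal N(\bar\xi,W)$ and $h=h(\cdot,1)$.

We now compare $\nu$ with $\gamma$. Minkowski's inequality and hypercontractivity give

$$
\gamma(h^4)^{1/2}\le\sum_i\|p_i\|_{L^4(\gamma)}^2\le3^k\gamma(h^2).
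$$

Hölder's inequality gives $\gamma(h^2)\le\gamma(h)^{2/3}\gamma(h^4)^{1/3}$. Together they imply $\gamma(h^2)\le9^k\gamma(h)^2$. By Cauchy–Schwarz,

$$
\nu(g)\le3^k\gamma(g^2)^{1/2}\qquad\text{for all measurable }g\ge0. \tag{11}
$$

**Step 4: Bound the mean shift by extrapolation in $s$.** For fixed $\theta$ and $z$, the map $s\mapsto p(s\bar\xi+W^{1/2}z,s)$ is a vector polynomial of degree at most $k$. Interpolate it at the nodes $s_j=j/(2k)$, $0\le j\le k$, and evaluate at $s=1$. The Lagrange coefficients satisfy

$$
|\ell_j|=\prod_{0\le i\le k,\ i\ne j}\frac{2k-i}{|j-i|}\le\binom{2k}k\binom kj,\qquad\text{so that}\quad\sum_j|\ell_j|\le8^k.
$$

The triangle inequality yields $\bar h_\theta(1)\le\sum_j|\ell_j|\,\bar h_\theta(s_j)$. Since $s_j\le1/2$, we also have $e^{3\tau/8}e^{-\tau/2}\le e^{-s_j^2\tau/2}$. By (10),

$$
\int e^{3\tau/8}\,d\mathbb Q_1\le\sum_j|\ell_j|\int d\mathbb Q_{s_j}\le8^k. \tag{12}
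$$

**Step 5: Bound the soft rank.** Under $\gamma$, the vector $X\theta$ is Gaussian with mean $a$ and covariance $\Gamma:=AWA^\top$. The eigenvalues of $\Gamma$ are $s_i(A)^2/(1+s_i(A)^2)$. Thus $0\preceq\Gamma\preceq I$ and $\rho/2\le\operatorname{tr}\Gamma\le\rho$. It follows that

$$
\gamma\big(e^{-\|X\theta\|^2/2}\big)\le\det(I+\Gamma)^{-1/2}\le e^{-\operatorname{tr}\Gamma/4}\le e^{-\rho/8}.
$$

By (11), $\nu(e^{-\|X\theta\|^2/4})\le3^ke^{-\rho/16}$. Since $\nu(g)\nu(1/g)\ge1$ for positive $g$, we get $e^{\rho/16}\le3^k\nu(e^{\|X\theta\|^2/4})$. Integrating over $\theta$ and using (9),

$$
\int e^{\rho/16}\,d\mathbb Q_1\le(3\sqrt2)^k. \tag{13}
$$

**Step 6: Bound the centered term.** Let $\Delta:=\langle\xi-\bar\xi,X\theta\rangle-t(A)$, and let $U$ be the symmetric part of $W^{1/2}AW^{1/2}$. Then $\operatorname{tr}U=t(A)$. Writing $\xi=\bar\xi+W^{1/2}z$ under $\gamma$,

$$
\Delta=\langle W^{1/2}a,z\rangle+z^\top Uz-\operatorname{tr}U.
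$$

Here $\|U\|_{\rm op}\le1$, $\|U\|_F^2\le\operatorname{tr}\Gamma\le\rho$ and $\|W^{1/2}a\|^2\le\tau$. For a standard normal $z_1$, real $\alpha$ and $|\beta|\le1/4$,

$$
\log\mathbb E\,e^{\alpha z_1+\beta(z_1^2-1)}=\frac{\alpha^2}{2(1-2\beta)}-\beta-\frac12\log(1-2\beta)\le\alpha^2+2\beta^2.
$$

Diagonalizing $U$ and applying this to $\pm\Delta/4$ gives $\gamma(e^{|\Delta|/4})\le2e^{\tau/16+\rho/8}$. We apply (11) and integrate over $\theta$, recalling that $\mathbb Q_1$ has mass at most one:

$$
\int e^{|\Delta|/8-\rho/16-\tau/32}\,d\mathbb Q_1\le\sqrt2\cdot3^k. \tag{14}
$$

**Step 7: Combine the four bounds.** Let $Y_1,\dots,Y_4$ be the exponents in (9), (12), (13) and (14). Each of those integrals is at most $8^k$. Since $|\langle\bar\xi,X\theta\rangle|\le\frac12\tau+\frac12\|X\theta\|^2$,

$$
\Lambda(\theta)\le|\Delta|+\tfrac12\tau+\tfrac12\|X\theta\|^2+\rho=2Y_1+2Y_2+24Y_3+8Y_4.
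$$

The coefficients sum to $36$, so convexity of the exponential gives

$$
\int e^{\Lambda(\theta)/36}\,d\mathbb Q_1\le8^k. \tag{15}
$$

**Step 8: Replace $k$ by the observed effective dimension.** Given $y$, draw $\vartheta\sim\mathcal N(0,H^{-1})$, where $H=I+X^\top X$. Define

$$
V:=\mathbb E\big[e^{\Lambda(\vartheta)/36}\mid y\big],\qquad\omega_k:=h(\xi,1)\,(\det H)^{-1/2}.
$$

The variable $V$ does not depend on $k$, and (15) states that $\mathbb E[\omega_kV]\le8^k$.

Given $y$, let $N$ be a sum of independent Bernoulli variables with means $s_i(X)^2/(1+s_i(X)^2)$. This is the size distribution of a determinantal point process (Kulesza & Taskar, 2012). Direct expansion gives $\mathbb P(N=j\mid y)=e_j/\det H$, and $\mathbb E[N\mid y]=d$. Hence $\omega_k^2=\mathbb P(N\le k\mid y)$, which is at least $1/2$ whenever $k\ge2d$, by Markov's inequality. With $\hat k:=\lfloor2d\rfloor+1$,

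$$
\mathbb E\big[16^{-\hat k}V\big]\le\sqrt2\sum_{k\ge1}16^{-k}\,\mathbb E[\omega_kV]\le\sqrt2.
$$

Since $\sqrt2\cdot16^{\hat k}\le e^{6d+4}$, the variable $Z:=\log V-6d-4$ satisfies $\mathbb Ee^Z\le1$.

**Step 9: Pass to all weights.** Fix $y$ with $V<\infty$, and fix any $\theta$. The Kullback–Leibler divergence of the law of $\theta+\vartheta$ from that of $\vartheta$ is $\|\theta\|_H^2/2$. By the Donsker–Varadhan inequality,

$$
\mathbb E[\Lambda(\theta+\vartheta)\mid y]\le36\log V+18\|\theta\|_H^2,\qquad\mathbb E[\Lambda(\vartheta)\mid y]\le36\log V.
$$

Applying (8) to $\theta=(\theta+\vartheta)-\vartheta$ and averaging gives $\Lambda(\theta)\le108\|\theta\|_H^2+432\log V$. This is (4). $\square$

### C.2 Proof of Theorem 4.2

Let $Z_m$ be the variable that Theorem 4.1 provides for model $m$, and put $Z_*:=\max_m\{Z_m-\log(1/\pi_m)\}$. Then $\mathbb Ee^{Z_*}\le\sum_m\pi_m\le1$, so $\mathbb P(Z_*>x)\le e^{-x}$.

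Since $|\langle v-\xi,X_m\theta\rangle|\le\|\theta\|_{H_m}^2+\|v-\xi\|^2/4$, inequality (4) gives

$$
\mathcal J(v)\le432Z_*+\|v-\xi\|^2/4.
$$

Thus $\mathcal J$ is almost surely finite. It is also convex, hence continuous, and taking $\theta=0$ shows that it is bounded below. We may therefore choose $\hat v$ measurably, as the first suitable point in an enumeration of the rational vectors. It satisfies $\mathcal J(\hat v)\le\mathcal J(\xi)+1\le432Z_*+1$.

Let $\zeta:=\tilde y-f=\xi-\hat v$. Comparing both $\langle\xi,X_m\theta\rangle$ and $\langle\hat v,X_m\theta\rangle$ with $t(A_{m,\theta})$, we obtain, for all $m$ and $\theta$,

$$
\langle\zeta,X_m\theta\rangle-217\|\theta\|_{H_m}^2\le864\big(6d_m+4+\log(1/\pi_m)+Z_*\big)+1.
$$

By (2), the supremum of the left side is $\zeta^\top S_m\zeta/868$. On the event $Z_*\le x$, the right side is at most $5184(c_m+1+x)$. Finally, $868\cdot5184<C_1$. $\square$

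### C.3 Proof of Theorem 5.1

**Step 1: The minimum is attained.** Put $\beta_m=w_m\theta_m$. Up to an additive constant, the objective of Algorithm 1 is

$$
\frac12\Big\|\tilde y-\sum_mX_m\beta_m\Big\|^2+\sum_m\Big\{\frac{\|\beta_m\|_{H_m}^2}{2w_m}-\langle\tilde y,X_m\beta_m\rangle+2C_1w_mc_m\Big\}.
$$

We may restrict $\beta_m$ to the range of $H_m$. At $w_m=0$, read the ratio as $0$ if $\beta_m=0$ and as $+\infty$ otherwise. The objective is then convex, lower semicontinuous and coercive, so it has a minimizer. The resulting $\hat f$ is unique, because the first term is strictly convex in $\sum_mX_m\beta_m$.

**Step 2: The $Q$-aggregation inequality.** This step follows Dai et al. (2012) and Bellec (2018, Proposition 3.2). Write $g_m=X_m\hat\theta_m$ and $\operatorname{pen}_m=\operatorname{pen}(m,\hat\theta_m)$. Fix a comparator $g_*=X_{m_*}\theta_*$, and write $\operatorname{pen}_*=\operatorname{pen}(m_*,\theta_*)$.

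Move a fraction $\epsilon$ of the total mass to the comparator. This cannot lower the objective below its minimum, since merging two atoms of the same model into their average does not increase the objective. The derivative at $\epsilon=0$ gives

$$
0\le\langle\hat f-\tilde y,g_*-\hat f\rangle+\tfrac12\|\tilde y-g_*\|^2+\operatorname{pen}_*-\sum_m\hat w_m\big\{\tfrac12\|\tilde y-g_m\|^2+\operatorname{pen}_m\big\}.
$$

Substituting $\tilde y=f+\zeta$ and expanding the squares turns this into

$$
\|\hat f-f\|^2\le\|g_*-f\|^2+\operatorname{pen}_*+\sum_m\hat w_m\big\{2\langle\zeta,g_m-g_*\rangle-\tfrac12\|g_m-g_*\|^2-\operatorname{pen}_m\big\}. \tag{16}
$$

**Step 3: Use the synthetic response.** Apply Theorem 4.2 to the pair models, whose smoothers we denote by $S_{mm'}$. By Lemma A.2, with probability at least $1-e^{-x}$,

$$
\zeta^\top S_{mm'}\zeta\le C_1(c_m+c_{m'}+1+x)\qquad\text{for all }m,m'.
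$$

On this event, use (2) for the pair $(m,m_*)$, with $v=2\zeta$, $a=1/2$ and the weights $(\hat\theta_m,-\theta_*)$. This gives

$$
2\langle\zeta,g_m-g_*\rangle-\tfrac12\|g_m-g_*\|^2\le\operatorname{pen}_m+\operatorname{pen}_*+2C_1(1+x).
$$

Inserting this in (16) yields $\|\hat f-f\|^2\le\|g_*-f\|^2+2\operatorname{pen}_*+2C_1(1+x)$, simultaneously for all comparators. $\square$

### C.4 Proof of Corollary 5.2

**Step 1: Sparse and linear combinations.** For each $J\subseteq[M]$, take the model with the columns in $J$, zero penalty and weight $2^{-|J|-2}/\binom M{|J|}$. The empty set stands for the zero estimator. Add a second copy of the full dictionary with weight $1/2$. The weights sum to at most one.

Let $\psi(s):=s\log(eM/s)$, with $\psi(0)=0$. This function is increasing on $[0,M]$. Model $J$ has complexity at most $3\psi(|J|)+2$, and the extra model has complexity $R+\log2$. By Theorem 5.1, with probability at least $1-e^{-x}$, for all $\theta'$,

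$$
\|\hat f-f\|^2\le\|X\theta'-f\|^2+C\min\{R,\psi(|\theta'|_0)\}+C(1+x). \tag{17}
$$

**Step 2: The $\ell_q$ terms.** We use Maurey's randomization, as do Rigollet & Tsybakov (2011) and Dai et al. (2014). Fix $y$ in the event above, and fix $\theta$ and $q$. If $a_q=0$, then $X\theta=0$ and we take $\theta'=0$. Otherwise set

$$
L:=\log(e+M/a_q^q),\qquad s_0:=a_q^qL^{-q/2}.
$$

The required remainder is $s_0L$. Note that $a_q^2=s_0^{2/q}L$ and $\log(e+M/s_0)\le2L$.

We construct a random $\theta'$ with mean $\theta$ such that

$$
\mathbb E\|X(\theta'-\theta)\|^2\le s_0L,\qquad\mathbb E\,\psi(|\theta'|_0)\le8s_0L.
$$

Averaging (17) over $\theta'$ then finishes the proof, because $\mathbb E\|X\theta'-f\|^2=\|X\theta-f\|^2+\mathbb E\|X(\theta'-\theta)\|^2$.

A *draw* from a nonzero vector $v$ picks the index $j$ with probability $|v_j|/|v|_1$. It returns the vector whose only nonzero entry is $|v|_1\operatorname{sign}(v_j)$, in position $j$. A draw from the zero vector is zero. A draw has mean $v$, and its image under $X$ has norm at most $B|v|_1$.

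*Case $s_0\ge1$.* Let $s=\lceil s_0\rceil$. Keep the $s$ entries of $\theta$ that are largest in absolute value. The remaining vector has $\ell_1$ norm at most $|\theta|_qs^{1-1/q}$, and we replace it by the average of $s$ independent draws from it. The variance is at most $a_q^2s^{1-2/q}\le s_0L$. Moreover $|\theta'|_0\le\min\{4s_0,M\}$, so $\psi(|\theta'|_0)\le4s_0\log(e+M/s_0)\le8s_0L$.

*Case $s_0<1$.* With probability $s_0$, let $\theta'$ be a draw from $\theta/s_0$. Otherwise let $\theta'=0$. Since $|\theta|_1\le|\theta|_q$, the variance is at most $a_q^2/s_0=s_0^{2/q-1}L\le s_0L$. Finally, $\mathbb E\,\psi(|\theta'|_0)=s_0\log(eM)\le3s_0L$. $\square$
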